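# Scalable Kernel Clustering: Margin-Adaptive Kernel *k*-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel *k*-means finds clusters that are not linearly separable, but it needs all $n^2$ pairwise similarities. The approximate kernel *k*-means of Chitta, Jin, Havens and Jain evaluates only $nm$ of them, and increases the error of a $C$-cluster partition by at most $Cn/m$. This trade-off is known to be optimal in the worst case. We show that the obstruction is confined to data on which the last cluster is of little use. Suppose that allowing $C$ clusters instead of $C-1$ lowers the optimal error by at least $\beta n$. For fixed $\beta$ and polylogarithmic or larger $m$, our algorithm, *Margin-adaptive Kernel k-means*, labels all the points with excess error $\tilde O(C\sqrt n/m)$ from $nm$ kernel evaluations. This is an improvement by a factor of about $\sqrt n$. Equivalently, excess error $\varepsilon n$ costs $\tilde O(n+\sqrt n/\varepsilon)$ evaluations instead of $nC/\varepsilon$. We prove that this rate is optimal up to logarithmic factors, already for two clusters.

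## 1 Introduction

Large collections of images, documents and measurements are commonly organized by clustering. When the groups have non-linear boundaries, kernel *k*-means is a natural choice. Its weakness is the $n\times n$ kernel matrix, which becomes too expensive to compute as $n$ grows. It is therefore important to know how good a partition can be obtained from a limited number of kernel evaluations.

Chitta et al. [1] restrict the cluster centers to the span of $m$ random data points. Their approximate kernel *k*-means (aKKm) needs $nm$ evaluations. For a kernel bounded by one, their main theorem bounds the expected increase in clustering error by $Cn/m$. Excess error $\varepsilon n$ thus costs $nC/\varepsilon$ evaluations. Later work obtained relative-error and statistical guarantees, but kept the product of $n$ and $1/\varepsilon$. Fernández, Woodruff and Yasuda [2] proved that this product is unavoidable in the worst case.

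In their hard instances, however, the $C$-th cluster reduces the error by no more than the order of the tolerance $\varepsilon n$. One usually asks for $C$ clusters because they fit the data visibly better than $C-1$ do. We measure this by the *gap*: the decrease in optimal error, per point, that the last cluster provides.

Our starting point is that a gap forces every near-optimal solution to have few points close to its cluster boundaries. Most points can then be labeled from rough distance estimates, and the search for centers can be confined to a short list. The resulting algorithm is called *Margin-adaptive Kernel k-means* (mKKm). **If the gap is at least $\beta$, mKKm labels all $n$ points with expected excess error $\varepsilon n$ using**
$$O\Big(\Big(\frac n\beta+\frac{C\sqrt n}{\beta^3\varepsilon}\Big)\log^3 n\Big)$$
**kernel evaluations.** Lower bounds show that the term $n/\beta$ and the rate $\sqrt n/\varepsilon$ are both necessary. No assumption is made on margins, coherence or eigenvalue decay.

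The resource we study is the number of kernel evaluations. For a fixed gap, the remaining computation takes quasi-polynomial time.

## 2 Background

We review the related work and then state the problem.

### 2.1 Large scale clustering

Replacing a centroid by the mean of a small sample goes back to Inaba et al. [3]. Conditions that compare the optimal errors for $C-1$ and $C$ clusters were used by Ostrovsky et al. [4] and Awasthi et al. [5] to obtain approximation schemes when all coordinates are available. Our gap is an additive form of their condition.

It is classical that the boundaries of an optimal quantizer carry no mass [6], and Telgarsky and Vattani [7] obtain an empty band around them by moving single points. Bounds on the mass near the boundaries appear as an assumption in the work of Levrard [8]. We derive such a bound from the gap.

### 2.2 Kernel-based clustering

Musco and Musco [9] achieve relative error $1+\varepsilon$ with $O((nC/\varepsilon)\log(C/\varepsilon))$ evaluations, and Wang et al. [10] give relative-error bounds for rank-restricted Nyström features. The recent analysis of randomly pivoted Cholesky [11] likewise uses at least $C/\varepsilon$ full columns to approach the best rank-$C$ error. Calandriello and Rosasco [12] and Liu et al. [13] reach the statistical accuracy $\varepsilon\approx n^{-1/2}$ with about $n^{3/2}$ evaluations, for fixed $C$. Coresets [14] yield centers more cheaply, but labeling then takes $\mathrm{poly}(C/\varepsilon)$ evaluations per point.

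The closest work is [2]. Besides the $\Omega(nC/\varepsilon)$ lower bound, it gives an algorithm with $\tilde O(n/\varepsilon)$ evaluations for separated Gaussian mixtures. To our knowledge, no earlier result removes the product $n/\varepsilon$ under a gap condition alone.

We borrow four techniques:

- Correcting a low rank approximation by sampling its residual is the idea behind Hutch++ [15].
- Describing a linear function by a few perceptron updates is used in [16].
- Multilevel Monte Carlo is surveyed in [17].
- Refining an inner estimate only near a decision threshold appears in nested simulation [18].

### 2.3 Kernel *k*-means

We identify each point of $X=(x_1,\dots,x_n)$ with its image in the feature space, so that $K_{ij}=\langle x_i,x_j\rangle$. As in Corollary 1 of [1], we assume $|x_i|\le1$.

For centers $c=(c_1,\dots,c_C)$, let $\mathcal L(c)=\sum_i\min_k|x_i-c_k|^2$. For a partition $U$, let $\mathcal L(U)$ be the sum of squared distances from the points to the centroids of their clusters. Both have the same minimum, denoted by $\mathcal L_C$. The *excess error* of $U$ is $\mathcal L(U)-\mathcal L_C$. Theorem 1 and Corollary 1 of [1] show that a minimizer $U$ of the aKKm objective satisfies
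$$\mathbb E\,\mathcal L(U)\le\mathcal L_C+\frac{Cn}{m}.\tag{1}$$

For $C\ge2$, the gap is $(\mathcal L_{C-1}-\mathcal L_C)/n$. Our algorithm is given a number $\beta>0$ with
$$\mathcal L_{C-1}-\mathcal L_C\ge\beta n.\tag{2}$$

We write $\ell=\ln n$, and $\operatorname{avg}_Y$ for the average over a sample $Y$. Samples are drawn uniformly, independently and with replacement, and all sample sizes are polynomial in $n$. An entry of $K$ is evaluated at most once. "With high probability" means with probability at least $1-n^{-A}$ for a large absolute constant $A$. Sizes written as $\Theta(\cdot)$ carry sufficiently large absolute constants.

We use Bernstein's inequality in a Hilbert space [19, Lemma 2]. If $|\xi|\le b$ and $\mathbb E|\xi|^2\le v$, then with high probability the mean of $t$ independent copies of $\xi$ differs from $\mathbb E\xi$ by
$$O\big(\sqrt{v\ell/t}+b\ell/t\big).\tag{3}$$

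## 3 Margin-Adaptive Kernel *k*-means

### 3.1 Points near the cluster boundaries

Given centers $c$, let $X_1,\dots,X_C$ be a nearest-center partition, with sizes $n_1,\dots,n_C$. The *margin* of $x$ against the label $j$ is
$$g_j(x)=|x-c_j|^2-\min_k|x-c_k|^2.$$

**Lemma 1.** *Assume (2), and let $\mathcal L(c)\le\mathcal L_C+\Delta$ with $\Delta\le\beta n/4$. Then $n_k|c_k-c_j|^2\ge\beta n/4$ for all $k\ne j$. Moreover, for every $j$, every $J\subseteq[C]\setminus\{j\}$ and every $\sigma>0$,*
$$\#\Big\{x\in\bigcup_{k\in J}X_k:\ g_j(x)\le\sigma\Big\}\le\frac{32\sigma n_j}{\beta n}\sum_{k\in J}n_k+\frac{2\Delta}\sigma.\tag{4}$$

*Proof.* Fix $j$ and put $d_k=|c_k-c_j|^2$. Moving $c_k$ to $c_k+\tau(c_j-c_k)$ changes its squared distance to $x\in X_k$ by
$$\tau^2d_k+\tau\,(g_j(x)-d_k).\tag{5}$$
The choice $\tau=1$ leaves at most $C-1$ distinct centers, so $\sum_{X_k}g_j\ge\beta n-\Delta$. The choice $\tau=-1$ gives $\sum_{X_k}(2d_k-g_j)\ge-\Delta$. Adding these inequalities proves the first claim.

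Let $B$ be the set counted in (4), and let $\tau_k=2\sigma/d_k$. We construct two solutions. In the first, each $c_k$ with $k\in J$ is moved with parameter $\tau_k$, and all assignments are kept. In the second, each is moved with parameter $-\tau_k$, and the points of $B$ are reassigned to $c_j$.

In the second solution, the error of a point of $B$ changes by $g_j(x)\le\sigma$. Without reassignment it would change by $2\sigma\tau_k+2\sigma-\tau_kg_j(x)\ge2\sigma$. Reassignment therefore saves at least $\sigma|B|$.

Neither solution improves on $c$ by more than $\Delta$. When the two changes are added, the linear terms of (5) cancel, and we get
$$2\sum_{k\in J}n_k\tau_k^2d_k-\sigma|B|\ge-2\Delta.$$
Thus $|B|\le8\sigma\sum_{k\in J}n_k/d_k+2\Delta/\sigma$. The first claim, with $k$ and $j$ exchanged, gives $1/d_k\le4n_j/(\beta n)$. ∎

Let $T(\sigma)$ count the pairs $(x,j)$ with $x\notin X_j$ and $g_j(x)\le\sigma$. Summing (4) over $j$ gives
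$$T(\sigma)\le\frac{32\sigma n}\beta+\frac{2C\Delta}\sigma.\tag{6}$$

Optimal centers are centroids and so lie in the unit ball. With $W=16/\beta$, the first claim shows that every optimal cluster has at least $n/W$ points. In particular, $C\le W$.

### 3.2 Estimating distances

The number of points that need accuracy $\sigma$ is roughly proportional to $\sigma$. Plain sampling would spend $1/\sigma^2$ evaluations on each of them. The next lemma reduces this to about $1/\sigma$.

Let $Y$ be a multiset of data points, and let $Z,Z'$ be two samples of size $t$ from $Y$. Let $\Pi$ be the orthogonal projection onto the span of $Z$, and write $y^\perp=(I-\Pi)y$. For weights $0\le w\le b$, define the *sketch* of $c=\operatorname{avg}_Yw(y)y$ by
$$\tilde c=\Pi c+\operatorname{avg}_{Z'}w(z)z^\perp.\tag{7}$$
This is a linear combination of the $2t$ sampled points. Its coefficients are determined by the kernel values between $Y$ and $Z$.

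**Lemma 2.** *For fixed $Y$ and $w$, the following hold with high probability.*

*(a) The operator $\Sigma=\operatorname{avg}_Y\,y^\perp(y^\perp)^\top$ has norm $O(\ell/t)$.*

*(b) For every $x\in X$, $|\langle\tilde c-c,x\rangle|=O(b\ell/t)$.*

*Proof.* Part (a) is a standard Nyström estimate (see [20]). We include a short proof.

Let $\Sigma_s$ be the operator after $s$ draws. Let $y^\perp$ be the residual of the next draw and $u$ its direction, with $u=0$ if $y^\perp=0$. Then $\Sigma_{s+1}=(I-uu^\top)\Sigma_s(I-uu^\top)$. For an integer $p\ge1$, Jensen's inequality in an eigenbasis of $\Sigma_{s+1}$ on $u^\perp$ gives
$$\operatorname{tr}\Sigma_{s+1}^p\le\operatorname{tr}\Sigma_s^p-\langle u,\Sigma_s^pu\rangle\le\operatorname{tr}\Sigma_s^p-\langle y^\perp,\Sigma_s^py^\perp\rangle.$$
Hence $a_{s,p}=\mathbb E\operatorname{tr}\Sigma_s^p$ satisfies $a_{s,p}-a_{s+1,p}\ge a_{s,p+1}$. These sequences are non-increasing in $s$, so $(h+1)a_{s+h,p+1}\le a_{s,p}$.

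Apply this $p$ times with $h=\lfloor t/p\rfloor$, starting from $a_{0,1}\le1$. We obtain $\mathbb E\|\Sigma\|^{p+1}\le(p/t)^p$. Markov's inequality gives $\Pr(\|\Sigma\|>ep/t)\le te^{-p}$, and we take $p=\Theta(\ell)$.

For (b), condition on $Z$. The variable $w(z)\langle z^\perp,x\rangle$ has mean $\langle c-\Pi c,x\rangle$, absolute value at most $b$, and second moment at most $b^2\|\Sigma\|$. Apply (3) and a union bound over $x$. ∎

### 3.3 The algorithm

Fix $n^{-3/2}\le\varepsilon\le\beta$, and put
$$\eta=\frac{\varepsilon}{4200\,C},\qquad\sigma_s=2^{2-s}\quad(s\ge0).$$
The *score* of a center $c_k$ at $x$ is $2\langle c_k,x\rangle-|c_k|^2$. The nearest center has the highest score, and margins are differences of scores.

> **Algorithm 1** Margin-adaptive Kernel *k*-means (mKKm)
>
> **Input:** data $X$, kernel function, $C$, $\beta$, $\varepsilon$.
> **Output:** a partition $U$ of $X$.
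>
> 1. Build a short list of candidate center sets from a sample.
> 2. Estimate the errors of all the candidates from shared kernel evaluations, and select the best.
> 3. Label each point, refining its scores only while several labels remain possible.

**Stage 1: Listing.** Let $S$ be the first index with $257\sigma_S\le\beta\sqrt\eta$. Draw from $X$ a sample $Y$ of size $N=\Theta(\ell/(\beta\eta))$. For each $s<S$, draw from $X$ two samples $Z_s,Z_s'$ of size $t_s=\Theta(\ell/(\beta\sigma_s))$. Let $V$ be the set of all points drawn. Evaluate the kernel between $V$ and every $Z_s\cup Z'_s$.

Let $\Pi_s$ and $\Pi_s'$ project onto the spans of $Z_s$ and $Z_s\cup Z_s'$, and put $\theta_s=\sigma_s/10$. A *guess* consists of:

- integers $n_1,\dots,n_C\in[n/W,n]$;
- for each $s<S$ and each $k$, a multiple $b_k^s\in[0,1]$ of $\theta_s$;
- for each $s<S$ and each $k$, a vector $a_k^s$ that is a sum of at most $(5130/\beta)^2$ terms $\pm\theta_s\Pi_s'y$ with $y\in V$.

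For every guess, we run the following corrected version of Lloyd's iteration on $V$. Start with scores $h_k^0=0$. Set $w_k^s(y)=n/n_k$ if $k$ is the first maximizer of $h^s_k(y)$, and $w_k^s(y)=0$ otherwise. Update by
$$\tilde c_k^{\,s}=\Pi_s\operatorname{avg}_Yw_k^s(y)y+(I-\Pi_s)\operatorname{avg}_{Z_s'}w_k^s(z)z,$$
$$h_k^{s+1}(y)=2\langle\tilde c_k^{\,s}+a_k^s,y\rangle-b_k^s.\tag{8}$$
The vectors $\tilde c_k^{\,s}$ and $a_k^s$ lie in the span of $Z_s\cup Z_s'$, and (8) can be computed from the entries already evaluated.

Write $w_k=w_k^S$. If $\operatorname{avg}_Yw_k\le2$ for all $k$, add the centers $c_k=\operatorname{avg}_Yw_k(y)y$ to the list. Since $S=O(\ell)$, the number of guesses is at most $e^H$, where
$$H=\Theta(C\ell^2/\beta^2).$$
If the list is empty, return an arbitrary partition.

**Stage 2: Selection.** Draw $m_0=\lceil\ell^2/(\beta^3\eta\sqrt n)\rceil$ points from $Y$ and evaluate their full columns of $K$. Let $\Pi$ project onto their span, and let $\rho=\Theta(\ell/m_0)$ be the bound of Lemma 2(a). All the values $\langle\Pi c_k,x\rangle$ and $|\Pi c_k|^2$ are now known. Each residual $\langle y^\perp,x\rangle$ costs one further evaluation. The samples below are shared by all candidates.

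First, estimate $|c_k|^2$ by averaging
$$|\Pi c_k|^2+w_k(y)w_k(y')\langle y^\perp,y'\rangle\tag{9}$$
over $\lceil8W^3\rho/\eta^2\rceil$ independent pairs from $Y$. Let $b_k$ be the median of $\Theta(H)$ such averages.

Next, let $f_0(x)=\max_k(2\langle\Pi c_k,x\rangle-b_k)$. For $r\ge1$ and a sample $Y_r$ of $2^r$ points from $Y$, let
$$f_r(x)=\max_k\Big(2\langle\Pi c_k,x\rangle+2\operatorname{avg}_{Y_r}w_k(y)\langle y^\perp,x\rangle-b_k\Big).$$
Let $R\ge0$ be the least integer with $4W^2\rho\,2^{-R}\le\eta^2$. Form
$$\operatorname{avg}_Xf_0+\sum_{r=1}^R\Big[\text{mean of }R\,2^{R-r}\text{ copies of }f_r(x)-f_{r-1}(x)\Big],\tag{10}$$
where each copy uses a fresh $x\in X$ and fresh samples. Select the candidate $c$ for which the median of $\Theta(H)$ independent repetitions of (10) is largest.

**Stage 3: Labeling.** Let $S'$ be the last index with $\sigma_{S'}^2\ge C\beta\eta$. Initially, all labels are active for every point. For $s=0,\dots,S'$:

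1. Compute a sketch $\tilde c_k$ of each selected center, taking $t=\Theta(\ell/\sigma_s)$ and sampling from the part of $Y$ on which $w_k\neq0$. If that part is empty, put $\tilde c_k=0$.
2. For each point $x$ with more than one active label, compute $2\langle\tilde c_k,x\rangle-b_k$ for its active labels. Deactivate those that fall more than $2\sigma_s$ below the largest.

Finally, give each point one of its active labels. If step 2 ever exceeds a total of $\Theta(n\ell^2/\beta)$ evaluations, stop and return an arbitrary partition.

## 4 Analysis of Margin-Adaptive Kernel *k*-means

We count the kernel evaluations, bound the clustering error, and then examine the role of the parameters.

### 4.1 Computational complexity

**Proposition 1.** *The number of kernel evaluations made by mKKm is*
$$O\Big(\Big(\frac n\beta+\frac{C\sqrt n}{\beta^3\varepsilon}\Big)\ell^3\Big).\tag{11}$$
*The number of arithmetic operations is $n^{O(C\ell/\beta^2)}$.*

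*Proof.* In Stage 1, $\sum_st_s=O(\ell/(\beta^2\sqrt\eta))$, and $O(\ell/(\beta^2\eta))$ points are drawn in all. Since also $|V|\le n$, taking a geometric mean gives $|V|=O(\sqrt{n\ell/\eta}/\beta)$. The stage therefore costs $O(\ell^{3/2}\sqrt n/(\beta^3\eta))$.

In Stage 2, we have $R=O(\ell)$ and $2^R\le1+8W^2\rho/\eta^2$. Also $H=O(\ell^2/\beta^3)$, because $C\le W$. The cost is
$$nm_0+O\big(H(1+W^3\rho/\eta^2+R^22^R)\big)=nm_0+O\Big(\frac{\ell^4}{\beta^3}+\frac{\ell^5}{\beta^6m_0\eta^2}\Big),$$
which is $O(n+\ell^3\sqrt n/(\beta^3\eta))$.

In Stage 3, the weights $w_k$ have disjoint supports. Computing all the sketches thus costs $O(|V|\ell/\sigma_{S'})$, which is within the bound for Stage 1. The other evaluations are capped at $O(n\ell^2/\beta)$.

Each of the at most $e^H$ guesses takes polynomial time. ∎

### 4.2 Clustering error

We assume (2) and treat the three stages in order.

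**Lemma 3.** *With high probability, the list contains a candidate with $\mathcal L(c)\le\mathcal L_C+\eta n$.*

*Proof.* Let $\mu_1,\dots,\mu_C$ be optimal centers, with clusters $X_k$, sizes $n_k$, scores $h_k^*$ and margins $g_j$. Put $w_k^*=(n/n_k)\mathbf 1_{X_k}\le W$, so that $\mu_k=\operatorname{avg}_Xw_k^*(x)x$.

Let $D_k^s$ consist of the points outside $X_k$ with $g_k\le2\sigma_s$, and the points of $X_k$ with $g_j\le2\sigma_s$ for some $j\ne k$. By (4) with $\Delta=0$, each of these two parts has at most $64\sigma_sn_k/\beta$ points.

With high probability, the following hold for all $k$ and $s$.

- **(i)** The sketch $\tilde\mu_k^s$ of $\mu_k$ formed from $Z_s,Z_s'$ satisfies $|\langle\tilde\mu_k^s-\mu_k,x\rangle|\le\theta_s$ on $X$. This is Lemma 2(b). The algorithm does not compute this sketch.
- **(ii)** In both $Y$ and $Z_s'$, the fraction of points in $D_k^s$ is at most $256\sigma_sn_k/(\beta n)$. For $s=S$ this concerns $Y$ only. Indeed, the stated bound is at least twice the mean and at least $16\sigma_s$. Both sample sizes are at least a large multiple of $\ell/\sigma_s$, so (3) applies.
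- **(iii)** $|\operatorname{avg}_Yw_k^*(y)y-\mu_k|\le\sigma_S/\beta$ and $\operatorname{avg}_Yw_k^*\le3/2$. This is (3) with $b=v=W$, since $\sigma_S/\beta\ge\sqrt\eta/514$.

We construct a guess, with the true sizes $n_k$, such that
$$|h_k^s-h_k^*|\le\sigma_s\quad\text{on }V\text{, for all }k.\tag{12}$$
For $s=0$ this holds because $|h_k^*|\le3$.

Suppose that (12) holds for $s$. If a point of $X_k$ receives a label $j\ne k$, its margin against $j$ is at most $2\sigma_s$. Hence $|w_k^s-w_k^*|\le(n/n_k)\mathbf 1_{D_k^s}$ on $V$. By (ii), the average of $|w_k^s-w_k^*|$ over either sample is at most $256\sigma_s/\beta$. Comparing the definition of $\tilde c_k^{\,s}$ with (7) and using (iii), we find that
$$v=\tilde\mu_k^s-\tilde c_k^{\,s}\quad\text{satisfies}\quad|v|\le513\sigma_s/\beta.$$

The vector $v$ lies in the range of $\Pi_s'$. As long as some $y\in V$ has $|\langle v,y\rangle|>\theta_s$, subtract $\pm\theta_s\Pi_s'y$ from $v$, using the sign of $\langle v,y\rangle$. This keeps $v$ in that range and lowers $|v|^2$ by more than $\theta_s^2$. The process stops within $(5130/\beta)^2$ steps.

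Let $a_k^s$ be the sum of the subtracted terms, and choose $b_k^s$ within $\theta_s$ of $|\mu_k|^2$. By (i) and (8),
$$|h_k^{s+1}-h_k^*|\le2(\theta_s+\theta_s)+\theta_s=\sigma_{s+1}\quad\text{on }V.$$
This proves (12) for all $s\le S$.

At $s=S$, (ii) and (iii) give $|c_k-\mu_k|\le257\sigma_S/\beta\le\sqrt\eta$ and $\operatorname{avg}_Yw_k\le3/2+\sqrt\eta\le2$. The candidate is therefore listed. Since the $\mu_k$ are centroids,
$$\mathcal L(c)\le\mathcal L_C+\sum_kn_k|c_k-\mu_k|^2\le\mathcal L_C+\eta n.\qquad∎$$

**Lemma 4.** *With high probability, the selected candidate satisfies $\mathcal L(c)\le\mathcal L_C+15\eta n$, and $\big|b_k-|c_k|^2\big|\le\eta$ for all $k$.*

*Proof.* Condition on Stage 1 and on the event of Lemma 2(a). Then $\operatorname{avg}_Y\langle y^\perp,x\rangle^2\le\rho$ for all $x\in X$.

Fix a candidate. The variable (9) has mean $|c_k|^2$ and variance at most $W^2\rho\operatorname{avg}_Yw_k^2\le2W^3\rho$. By Chebyshev's inequality, each average is within $\eta$ of $|c_k|^2$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the medians are that accurate for all $k$ and all candidates, with high probability. Condition on their values.

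Let $f(x)=\max_k(2\langle c_k,x\rangle-b_k)$. For every $x\in X$ and $r\ge0$,
$$\mathbb E\,(f_r(x)-f(x))^2\le4W^2\rho\,2^{-r}\le\eta^22^{R-r}.$$
For $r=0$ this follows from the Cauchy–Schwarz inequality. For $r\ge1$, bound the squared error of the maximum by the sum of the squared errors. Then use $\sum_kw_k^2\le W^2$, which holds because the supports are disjoint.

The expectation of (10) telescopes to $\mathbb E\operatorname{avg}_Xf_R$, which is within $\eta$ of $\operatorname{avg}_Xf$. Also $\mathbb E(f_r-f_{r-1})^2\le6\eta^22^{R-r}$, so (10) has variance at most $6\eta^2$. It is therefore within $6\eta$ of $\operatorname{avg}_Xf$ with probability at least $3/4$. With high probability, the medians have this accuracy for all candidates.

Finally, $\operatorname{avg}_Xf$ is within $\eta$ of $(\operatorname{tr}K-\mathcal L(c))/n$. The selected candidate is thus within $14\eta n$ of the best one in the list, and Lemma 3 applies. ∎

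**Theorem 1.** *Let $K$ be any kernel matrix with $K_{ii}\le1$ that satisfies (2), and let $n^{-3/2}\le\varepsilon\le\beta$. Using the number of kernel evaluations in (11), mKKm returns a partition $U$ of all $n$ points with*
$$\mathbb E\,\mathcal L(U)\le\mathcal L_C+\varepsilon n.$$
*The bound $\mathcal L(U)\le\mathcal L_C+\varepsilon n$ also holds with probability at least $1-n^{-2}$.*

*Proof.* Condition on the conclusion of Lemma 4. Then (6) applies to the selected centers, with $\Delta=15\eta n\le\beta n/4$.

Each non-zero $c_k$ is an average over its own support with a constant weight of at most $2$. By Lemma 2(b), with high probability all the sketches of round $s$ have error at most $\sigma_s/4$ on $X$, for every $s$. Since $\eta\le\sigma_s/2$, every score computed in round $s$ is accurate to within $\sigma_s$.

Consequently, the nearest label is never deactivated, and every label that survives round $s$ has margin at most $4\sigma_s$. Every label that enters round $s$ has margin at most $8\sigma_s$. This also holds for $s=0$, because all margins are at most $9$.

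A point is processed only if it has an active label besides its nearest one. Round $s$ therefore computes at most $2T(8\sigma_s)$ scores. As $C\Delta\le15\sigma_s^2n/\beta$, this number is $O(\sigma_sn/\beta)$ by (6). Each score costs $O(\ell/\sigma_s)$ evaluations, and there are $O(\ell)$ rounds. The cap is thus not reached.

With $\sigma=\sigma_{S'}$ we have $\sigma^2<4C\beta\eta$, and
$$\mathcal L(U)\le\mathcal L(c)+4\sigma T(4\sigma)\le\mathcal L_C+\Delta+\frac{512\sigma^2n}\beta+2C\Delta\le\mathcal L_C+2100\,C\eta n.$$
The last term equals $\varepsilon n/2$. For large enough $A$, the total failure probability is at most $n^{-2}/2\le\varepsilon/2$. Since $\mathcal L(U)\le n$ always, the bound in expectation follows. ∎

To compare with (1), we give both algorithms the same number of evaluations.

**Corollary 1.** *There is a factor $\Lambda=O(\log^3n)$ with the following property. Assume (2), $n\ge C^2/\beta^6$ and $\Lambda/\beta\le m\le n$. With at most $nm$ kernel evaluations, mKKm achieves*
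$$\mathbb E\,\mathcal L(U)\le\mathcal L_C+\frac{\Lambda}{\beta^3\sqrt n}\cdot\frac{Cn}m.$$

*Proof.* Choose $\Lambda\ge1$ so that (11) is at most $\frac\Lambda2\big(n/\beta+C\sqrt n/(\beta^3\varepsilon)\big)$, and set $\varepsilon=\Lambda C/(\beta^3m\sqrt n)$. The hypotheses give $n^{-3/2}\le\varepsilon\le\beta$, and each of the two terms is at most $nm/2$. ∎

As an illustration, fix $\beta$. Accuracy $\varepsilon=n^{-1/2}$ now takes $O(n\log^3n)$ evaluations, whereas the bounds of [1], [12] and [13] require order $n^{3/2}$. With $\tilde O(n^{3/2})$ evaluations, the total excess error over all $n$ points is $O(1)$.

The relative-error guarantee of [9] gives excess $\tilde O(C\mathcal L_C/m)$. Corollary 1 is stronger whenever $\mathcal L_C$ exceeds $\sqrt n/\beta^3$ by a polylogarithmic factor.

### 4.3 Parameter sensitivity

Corollary 1 requires $m$ to exceed roughly $1/\beta$, and then gives an error of order $\sqrt n/m$. The next theorem shows that neither feature can be improved beyond logarithmic factors.

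**Theorem 2.** *There is an absolute constant $\gamma>0$ such that the following hold for $C=2$, all sufficiently large $n$, and every adaptive randomized algorithm that outputs a partition.*

*(a) Let $\ell/(\gamma n)\le\beta\le1/4$. If the algorithm makes at most $\gamma n/\beta$ evaluations, its expected excess error is at least $\gamma\beta n$ on some set of $n$ unit vectors with gap at least $\beta$.*

*(b) Let $3$ divide $n$, and let $1\le m\le\gamma n$. If the algorithm makes at most $nm$ evaluations, its expected excess error is at least $\gamma\sqrt n/m$ on some set of $n$ unit vectors with gap at least $0.32$.*

The proof is in the appendix. For two clusters, a fixed $\beta\le1/4$ and $n^{-3/2}\le\varepsilon<\gamma\beta$, Theorems 1 and 2 determine the number of evaluations needed:
$$\tilde\Theta\big(n+\sqrt n/\varepsilon\big).$$

If no value of $\beta$ is known, aKKm can supply one. Compute its optimal objective values for $C-1$ and $C$ clusters. By [1], each exceeds the true optimum by a non-negative amount with mean at most $Cn/m$. By Markov's inequality, their difference divided by $n$ is within $10C/m$ of the gap with probability at least $0.8$.

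## 5 Conclusions

When the last cluster gives a definite reduction in error, $nm$ kernel evaluations suffice for excess error $\tilde O(\sqrt n/m)$ rather than order $n/m$, and this rate is optimal. The improvement comes from the scarcity of points near the boundaries of any near-optimal clustering.

The dependence on the gap cannot be removed, but we do not know the correct power of $\beta$ in the second term of (11). The study is theoretical and reports no experiments. A practical method would need to replace the enumeration in Stage 1 by a more efficient search.

## Appendix: Proof of Theorem 2

It suffices to consider a deterministic algorithm on a random input.

In both constructions, point $i$ has a random tag and a uniform sign $s_i$. The tags are identically distributed, and all tags and signs are independent. Certain pairs of tags are said to *meet*, and any fixed tag meets a random tag with probability at most $q$. The diagonal entries of $K$ equal one. An off-diagonal entry has a default value, known in advance, unless the two tags meet.

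Call $i$ *touched* if the algorithm evaluates some $K_{ij}$, $j\ne i$, whose tags meet. Let $\mathcal T$ be the set of touched points.

**Lemma 5.** *If at most $Q$ entries are evaluated, then $\mathbb E|\mathcal T|\le3\sqrt{nQq}$. Given the tags, $\mathcal T$ and the signs in $\mathcal T$, the output is determined and the other signs are independent and uniform. For every fixed set $G$ of indices,*
$$\mathbb E\Big(\sum_{i\in\mathcal T\cap G}s_i\Big)^2=\mathbb E|\mathcal T\cap G|.$$

*Proof.* Fix $i$, and run the algorithm with default answers to all off-diagonal queries involving $i$. This run does not depend on the tag of $i$, and it asks the same queries as the true run until $i$ is touched. Hence $i$ is touched within its first $d$ queries with probability at most $dq$. At most $2Q/d$ points take part in more than $d$ queries. So $\mathbb E|\mathcal T|\le ndq+2Q/d$, and we take $d=\sqrt{Q/(nq)}$.

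Given the tags, we can simulate the algorithm by exposing each sign only when its point is first touched. This proves the second claim. The exposed signs are martingale differences, which proves the third. ∎

**Part (a).** We use the block construction of [2]. Let $M=\lfloor1/(2\beta)\rfloor$. A tag is a uniform two-element subset $\{a,b\}$ of $[M]$. Tags meet if they intersect, so we may take $q=4/M\le16\beta$. Put
$$v_i=(e_a+e_b)/\sqrt2,\qquad x_i=(v_i\oplus s_iv_i)/\sqrt2.$$

The mean $\bar v$ of $v_i$ has squared norm $2/M$ and is orthogonal to $v_i-\bar v$. Therefore
$$K=\frac{\mathbf 1\mathbf 1^\top+ss^\top}M+K',$$
where $K'$ is the Gram matrix obtained by replacing each $v_i$ with $v_i-\bar v$. The vectors defining $K'$ are independent, lie in the unit ball of $\mathbb R^{2M}$, and have second moment at most $I/(2M)$. The matrix Chernoff bound [21, Theorem 5.1.1] gives, for every $\theta>0$,
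$$\mathbb E\|K'\|\le\frac{e^\theta-1}\theta\cdot\frac n{2M}+\frac{\ln(2M)}\theta.$$
For $\theta=0.1$ and small $\gamma$, this is at most $0.6n/M$. Lemma 5 gives $\mathbb E|\mathcal T|\le0.1n$ for small $\gamma$.

For any partition $U$ we have $\mathcal L_1-\mathcal L(U)=w^\top Kw$. Here $w$ is a unit vector orthogonal to $\mathbf 1$ and constant on each cluster, or $w=0$ if a cluster is empty.

Let $\bar s$ be the average sign. Splitting the points by sign shows that
$$\mathcal L_1-\mathcal L_2\ge n(1-\bar s^2)/M,$$
and the right side has mean $(n-1)/M$. For the output of the algorithm, Lemma 5 and the Cauchy–Schwarz inequality give $\mathbb E\langle w,s\rangle^2\le\mathbb E|\mathcal T|+1$. Its expected excess error is thus at least $(0.3n-2)/M$.

The gap is at least $\beta$ unless $\bar s^2>1/2$. That event has probability at most $2/n$ and contributes at most $2$ to the expectation. Some input with gap at least $\beta$ therefore has excess error at least $0.2n/M\ge0.4\beta n$.

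**Part (b).** Divide the points into three known groups of size $\nu=n/3$. Tags are uniform in $[M]$, where $M=\lceil144^2m\rceil$, and they meet when they are equal. Lemma 5 gives $\mathbb E|\mathcal T|\le\nu/16$. For a point $i$ in group $g$, put
$$x_i=\sqrt{24/25}\,e_g+u_i/5.$$
If $s_i=+1$, then $u_i$ is a unit vector determined by the group and the tag. If $s_i=-1$, it is a unit vector used by no other point. All the distinct unit vectors, including the $e_g$, are orthogonal. The error splits accordingly as $\mathcal L=\frac{24}{25}\mathcal L^e+\frac1{25}\mathcal L^u$.

Call a partition *pure* if one of its clusters is exactly one group. A pure partition has $\mathcal L^e=\nu$, while a single cluster has $\mathcal L^e=2\nu$. Splitting a cluster cannot increase $\mathcal L^u$, so the gap is at least $0.32$.

*Reduction to pure partitions.* Suppose that the first cluster contains $p_1\ge p_2\ge p_3$ points of the three groups, and put $r_g=\nu-p_g$. A pure partition is reached by moving $h=r_1+p_3+\min(p_2,r_2)$ points. With the convention $0/0=0$,
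$$\frac{\sum p_g^2}{\sum p_g}\le p_1-\frac{p_2(p_1-p_2)}{3\nu},\qquad\frac{\sum r_g^2}{\sum r_g}\le r_3.$$
Since $\mathcal L^e$ equals $n$ minus these two ratios,
$$\mathcal L^e-\nu\ge r_1+p_3+\frac{p_2(r_2-r_1)}{3\nu}\ge\frac h6.$$
The moves increase $\mathcal L^u$ by at most $4h$, so they do not increase $\mathcal L$. They require no kernel evaluations. We may thus assume that the algorithm isolates a group $\hat g$.

*Choosing the group.* Let $\Phi_g=|\sum_{i\in g}u_i|^2$. Isolating $g$ gives $\mathcal L^u=n-(\Phi_g+\Phi_1+\Phi_2+\Phi_3)/(2\nu)$. The excess error is therefore
$$\big(\max_g\Phi_g-\Phi_{\hat g}\big)/(50\nu).$$

Let $D_g=\sum_{i\in g}s_i$, so that $B_g=(\nu+D_g)/2$ points of the group have positive sign. Given the signs, $\Phi_g$ has mean $\nu+B_g(B_g-1)/M$. Its conditional variance is at most $2\nu^2/M$, because tag collisions are pairwise independent. Hence
$$\Phi_g=\text{const}+\frac{\nu-1}{2M}D_g+E_g,\qquad\mathbb E|E_g|\le\frac{\nu}{4M}+\nu\sqrt{\frac2M}\le\frac{2\nu}{\sqrt M}.$$

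A sum of $2\nu$ independent signs has mean absolute value at least $\sqrt\nu$, by Khintchine's inequality. Thus $\mathbb E\max_gD_g\ge\frac12\mathbb E|D_1-D_2|\ge\sqrt\nu/2$. On the other hand, Lemma 5 gives
$$\mathbb ED_{\hat g}=\mathbb E\sum_{i\in\mathcal T\cap\hat g}s_i\le\Big(\sum_g\mathbb E\Big(\sum_{i\in\mathcal T\cap g}s_i\Big)^2\Big)^{1/2}\le\frac{\sqrt\nu}4.$$
It follows that
$$\mathbb E\big[\max_g\Phi_g-\Phi_{\hat g}\big]\ge\frac{(\nu-1)\sqrt\nu}{8M}-\frac{6\nu}{\sqrt M}\ge\frac{\nu^{3/2}}{20M},$$
provided that $\gamma$, and hence $M/\nu$, is small enough. The expected excess error is at least $\sqrt\nu/(1000M)\ge\gamma\sqrt n/m$. ∎

## References

[1] R. Chitta, R. Jin, T. C. Havens and A. K. Jain, "Scalable kernel clustering: Approximate kernel k-means," arXiv:1402.3849, 2014.

[2] M. Fernández, D. P. Woodruff and T. Yasuda, "Tight kernel query complexity of kernel ridge regression and kernel k-means clustering," *ICML*, 2019.

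[3] M. Inaba, N. Katoh and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," *SoCG*, 1994.

[4] R. Ostrovsky, Y. Rabani, L. J. Schulman and C. Swamy, "The effectiveness of Lloyd-type methods for the k-means problem," *FOCS*, 2006.

[5] P. Awasthi, A. Blum and O. Sheffet, "Stability yields a PTAS for k-median and k-means clustering," *FOCS*, 2010.

[6] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[7] M. Telgarsky and A. Vattani, "Hartigan's method: k-means clustering without Voronoi," *AISTATS*, 2010.

[8] C. Levrard, "Nonasymptotic bounds for vector quantization in Hilbert spaces," *Annals of Statistics*, 2015.

[9] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *NeurIPS*, 2017.

[10] S. Wang, A. Gittens and M. W. Mahoney, "Scalable kernel k-means clustering with Nyström approximation: Relative-error bounds," *JMLR*, 2019.

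[11] E. N. W. Epperly, "A new analysis of the randomly pivoted Cholesky algorithm," arXiv:2608.20633, 2026.

[12] D. Calandriello and L. Rosasco, "Statistical and computational trade-offs in kernel k-means," *NeurIPS*, 2018.

[13] Y. Liu, L. Ding and W. Wang, "Nearly optimal clustering risk bounds for kernel k-means," arXiv:2003.03888, 2020.

[14] S. H.-C. Jiang, R. Krauthgamer, J. Lou and Y. Zhang, "Coresets for kernel clustering," arXiv:2110.02898, 2021.

[15] R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *SOSA*, 2021.

[16] T. Zhang, "Covering number bounds of certain regularized linear function classes," *JMLR*, 2002.

[17] M. B. Giles, "Multilevel Monte Carlo methods," *Acta Numerica*, 2015.

[18] M. B. Giles and A.-L. Haji-Ali, "Multilevel nested simulation for efficient risk estimation," *SIAM/ASA Journal on Uncertainty Quantification*, 2019.

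[19] S. Smale and D.-X. Zhou, "Learning theory estimates via integral operators and their approximations," *Constructive Approximation*, 2007.

[20] A. Rudi, R. Camoriano and L. Rosasco, "Less is more: Nyström computational regularization," *NeurIPS*, 2015.

[21] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, 2015.
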